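# Unconstrained Variational Inequalities beyond Quasi-Sharpness: The Oracle Cost of Overshoot

Claude

*Autonomous unpublished manuscript*

## Abstract

For an unconstrained variational inequality (VI) with a unique solution, $p$-quasi sharpness says exactly that the flow $\dot u=-F(u)$ approaches the solution at a prescribed rate without overshoot. We allow an overshoot factor $C\ge1$ and determine its cost in evaluations of $F$, in the worst case over all dimensions.

Suppose that $F$ is $L$-Lipschitz, that $\|u(t)-u^*\|\le Ce^{-\mu t}\|u(0)-u^*\|$, and that $\kappa=L/\mu$ is large. Then the complexity is $C^{\kappa/2}$ for deterministic methods and $C^{\kappa/3}$ for randomized methods, up to factors polynomial in $C$, $\kappa$ and the logarithm of the relative accuracy. The projection method attains the first bound. The Korpelevich method with a random extrapolation stepsize attains the second. The same constants $1/2$ and $1/3$ govern the case $p>2$.

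For $\alpha$-symmetric operators with large condition number and fixed $C>1$, we determine the order of the logarithm of the complexity when $\alpha<1$. When $\alpha=1$ and $p=2$, the complexity is doubly exponential in $L_1$ times the initial distance.

## 1 Introduction

We study the problem VI$(\mathbb R^m,F)$, that is,
$$\text{find } u^*\in\mathbb R^m \text{ with } F(u^*)=0 .$$
Without structure, such problems need exponentially many evaluations of $F$ (Hirsch et al., 1989), as does min-max optimization (Bernasconi et al., 2026). Monotonicity, on the other hand, is too strong for adversarial and multi-agent training. Much work has therefore gone into conditions that lie in between.

Vankov, Nedić and Sankar (2024) analyzed the projection, Korpelevich and Popov methods under $p$-quasi sharpness and the $\alpha$-symmetric smoothness of Chen et al. (2023). The smoothness side of this theory has since advanced (Choudhury and Loizou, 2025; Greenberg and Loizou, 2026). For example, Rudomanov et al. (2026) showed that, for monotone operators with $\alpha=1$, generalized smoothness costs an additive $(L_1R)^{6/5}$ up to logarithms, where $R$ is the initial distance.

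Our subject is the structural side. Quasi-sharpness is a pointwise certificate that the flow $\dot u=-F(u)$ converges quickly. It is also fragile, since a linear change of coordinates preserves convergence of the flow but can destroy the certificate. It is natural to assume the convergence itself, and stability of continuous dynamics for non-monotone VIs is being studied in its own right (Arefizadeh et al., 2026). This raises two questions. (i) Does fast convergence of the flow make a VI tractable? (ii) Under this weaker assumption, is generalized smoothness still comparable to Lipschitz continuity? Both answers are negative.

The closest earlier results concern one method or one trajectory. Elkabetz and Cohen (2021) showed that gradient descent may need exponentially small steps to follow gradient flow. Kale et al. (2022) gave an example where the flow is fast and gradient descent is slow, together with Lyapunov conditions that exclude this. For Lipschitz initial value problems on a fixed time interval, the optimal errors with $n$ evaluations are $n^{-1}$ deterministically and $n^{-3/2}$ with randomization (see Kacewicz, 2006; Heinrich and Milla, 2008). These results give no lower bound for our problem, because a VI method may query anywhere and need not follow any trajectory.

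| Operator | Quasi sharp (Vankov et al.) | Overshoot $C>1$, deterministic | Overshoot $C>1$, randomized |
|---|---|---|---|
| Lipschitz, $p=2$ | $O(\kappa\log(R/\varepsilon))$ | $C^{\kappa/2}$ | $C^{\kappa/3}$ |
| Lipschitz, $p>2$ | $O(\varepsilon^{-(p-2)})$ | $e^{K\ell(C)/2}$ | $e^{K\ell(C)/3}$ |
| $\alpha=1$, $p=2$ | at most $e^{O(L_1R)}$ | $\exp(e^{\Theta(L_1R)})$ | $\exp(e^{\Theta(L_1R)})$ |

**Table 1.** Evaluations needed to reach distance $\varepsilon$, in the worst case over all dimensions. Here $\kappa=L_0/\mu$, $K=L_0/(\mu\varepsilon^{p-2})$ and $\ell(C)=\int_1^C s^{p-3}ds$. The last two columns are two-sided bounds under condition (5). Their first two rows omit factors polynomial in $K$, $e^{\ell(C)}$ and $\log(eR/\varepsilon)$. In the last row, $L_1R\to\infty$ with $C,\kappa,R/\varepsilon$ fixed.

Our contributions are as follows.

- We prove upper bounds for the projection method and a randomized Korpelevich method, for every $\alpha\in(0,1]$, $p\ge2$ and $C\ge1$ (Theorem 4.1).
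- For Lipschitz operators with large condition number, we prove lower bounds with the same constants in the exponent, against all deterministic and all randomized methods (Theorem 5.2). For $p=2$ and fixed relative accuracy, polynomial complexity survives exactly when $\log C=O(\kappa^{-1}\log\kappa)$.
- For $\alpha$-symmetric operators under the same restriction, we show that any fixed overshoot puts the local condition number into the exponent (Theorem 6.1).

## 2 Assumptions on VI

Let $U^*=F^{-1}(0)$ and $d(u)=\operatorname{dist}(u,U^*)$. Fix $R>\varepsilon>0$. Logarithms are natural.

**Assumption 2.1.** The operator $F$ is continuous and $\alpha$-symmetric. That is, for some $\alpha\in(0,1]$, $L_0>0$, $L_1\ge0$ and all $u,u'$,
$$\|F(u)-F(u')\|\le\Big(L_0+L_1\max_{y\in[u,u']}\|F(y)\|^\alpha\Big)\|u-u'\|.$$

**Assumption 2.2.** The set $U^*$ is nonempty and $d(0)\le R$.

For $p\ge2$ and $\mu>0$, let $\varphi_t(r)$ solve $\dot\varphi=-\mu\varphi^{p-1}$ with $\varphi_0=r$. For $p=2$, this is $e^{-\mu t}r$.

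**Assumption 2.3** (overshoot $C\ge1$). Every solution of $\dot u=-F(u)$ with $d(u(0))\le2R$ exists for all $t\ge0$ and satisfies
$$d(u(t))\le C\,\varphi_t\big(d(u(0))\big).$$

Recall that $F$ is $p$-quasi sharp if $\langle F(u),u-u^*\rangle\ge\mu\, d(u)^p$ for all $u$ and all $u^*\in U^*$.

**Proposition 2.4.** Let Assumptions 2.1 and 2.2 hold. If $F$ is $p$-quasi sharp on $\{d\le2R\}$, then Assumption 2.3 holds with $C=1$. The converse holds when $U^*$ is a single point.

A method knows the dimension and the parameters, evaluates $F$ at adaptively chosen points, and outputs a point $\hat u$. Let $\mathcal N_{\rm det}$ be the least $N\ge1$ such that a deterministic method with at most $N$ evaluations achieves $d(\hat u)\le\varepsilon$ for every $F$ satisfying Assumptions 2.1–2.3, in every dimension. Define $\mathcal N_{\rm rand}$ likewise for randomized methods that succeed with probability at least $1/2$.

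Let $\psi$ solve $\psi'=L_0+L_1\psi^\alpha$ with $\psi(0)=0$. Our bounds use the quantities
$$\Lambda(r)=\psi'(r),\qquad K_c=\max\Big\{1,\ \max_{\varepsilon\le r\le R}\frac{\Lambda(cr)}{\mu r^{p-2}}\Big\},\qquad \ell(\lambda)=\int_1^\lambda s^{p-3}ds. \tag{1}$$
The number $\Lambda(r)$ bounds the local Lipschitz constant within distance $r$ of $U^*$ (Lemma A.2). It equals $L_0$ if $L_1=0$, and $L_0e^{L_1r}$ if $\alpha=1$. For $p=2$ we have $\ell=\log$.

## 3 Methods with Stagewise Stepsizes

Both methods take the form
$$h_k=u_k-\xi_k\gamma F(u_k),\qquad u_{k+1}=u_k-\gamma F(h_k). \tag{2}$$
The choice $\xi_k=0$ is the projection method, and for it we put $\omega=2$. With independent $\xi_k$ uniform on $[0,1)$, we call (2) the *randomized Korpelevich method* and put $\omega=3$. In numerical analysis this is a known randomized Runge–Kutta scheme (Stengle, 1990; Kruse and Wu, 2017).

Let $K=K_{2C}$ and
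$$s=\frac1{8K},\qquad n_0=\Big\lceil\frac{\log(R/\varepsilon)}s\Big\rceil,\qquad E=K\,\ell\big((1+4s)C\big),\qquad n=\big\lceil48CKn_0E^2e^{E/\omega}\big\rceil. \tag{3}$$
Start at $0$. For each of the radii $r=R,(1-s)R,(1-s)^2R,\dots$ that exceeds $\varepsilon$, run a stage of $n$ steps with
$$\gamma=\frac{\tau}{n},\qquad \tau=\frac{\ell((1+4s)C)}{\mu r^{p-2}}. \tag{4}$$
There are at most $n_0$ stages.

## 4 Convergence Analysis for Projection and Korpelevich Methods

The analysis rests on two observations. First, the accumulated defect of (2) is of order $n^{-1}$ for the projection method and $n^{-3/2}$ for the randomized method. Second, Assumption 2.3 applies to every nearby trajectory. We can therefore compare a stage with the trajectory through its *middle*, so that errors grow for only half of its duration.

**Theorem 4.1.** Let Assumptions 2.1–2.3 hold, and let the parameters be given by (3) and (4).

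(a) The last iterate $\hat u$ of the projection method satisfies $d(\hat u)\le\varepsilon$.

(b) The same holds for the randomized Korpelevich method with probability at least $3/4$.

(c) In both cases, the number $N$ of evaluations satisfies
$$\log N\le\frac{K\ell(C)}{\omega}+O_p\big(\log(eK)+\ell(C)+\log\log(eR/\varepsilon)\big).$$

The proof is in Appendix B.

## 5 Lower Bounds for Lipschitz Operators

All our lower bounds come from the following lemma. Throughout, $a=10^{-5}$.

**Lemma 5.1.** There are absolute constants $A\ge1\ge c_0>0$ with the following property. Let $\delta\in(0,1/3]$, $N\ge2$ and $m=\lceil A\delta^{-2}\log N\rceil$. Fix a method that makes at most $N$ evaluations in $\mathbb R^{2m}$. Put $\omega=2$ if it is deterministic, $\omega=3$ otherwise, and
$$T=\omega\log N+30\log m.$$
Then there are an operator $G$ with a unique zero $u^*$, $\|u^*\|=1$, and a closed set $W\supseteq\{d\le1/3\}$, forward invariant under $\dot u=-G(u)$, such that:

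(a) $G$ is $(1+\delta)$-Lipschitz, and $\|G(u)\|\ge c_0\delta^2d(u)$ for all $u$.

(b) $\langle G(u),u-u^*\rangle$ is at least $a\,d(u)^2$ on $W$, and at least $\frac a2d(u)(d(u)-1)$ when $d(u)\ge1+\delta$.

(c) Every trajectory with $d(u(0))\le1+\delta$ enters $W$ by time $T$. Until then, $d(u(t))\le(1+\delta)d(u(0))$.

(d) With probability at least $0.9$, all queries of the method on $G$, and its output, satisfy $d>1/(1+\delta)$.

The operator acts on pairs $(z,x)$, and its zero is $(0,v)$ for a random unit vector $v$. The construction in Appendix C has three parts.

First, $z$ keeps moving wherever the method can find it. This part adapts the path constructions of Hirsch et al. (1989) and Rubinstein (2016), and the fixed-point-free maps of Benyamini and Sternfeld (1983).

Second, the motion of $z$ integrates a rapidly varying function whose mean is a tiny multiple of $v$. As in the quadrature bounds of Bakhvalov (1959), $N$ samples miss a mean of size about $N^{-\omega/2}$.

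Third, $x$ is contracted outside a hidden cone around $v$ and amplified inside it. Erasing the initial value of $x$ takes time about $\frac\omega2\log N$, and amplifying the mean takes the same time. Inside the cone the Jacobian is nearly a reflection, so both phases run at almost the full rate that the Lipschitz constant permits.

From now on we assume
$$R\ge2\varepsilon,\qquad L_0\ge2\cdot10^5\cdot3^p\,\mu R^{p-2}. \tag{5}$$
The numerical constant has not been optimized.

**Theorem 5.2.** Let $L_1=0$, $p\ge2$ and $C\ge1$, and let (5) hold. Put $K=L_0/(\mu\varepsilon^{p-2})$ and $\Gamma=\log K+\ell(C)+\log\log(eR/\varepsilon)$. Then
$$\log\mathcal N_{\rm det}=\tfrac12K\ell(C)+O_p(\Gamma),\qquad \log\mathcal N_{\rm rand}=\tfrac13K\ell(C)+O_p(\Gamma).$$
The lower bounds use operators with a unique zero, in dimension $O_p(1+K^3\ell(C))$. For $p=2$, these operators satisfy the estimate of Assumption 2.3 from every starting point.

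Thus no deterministic method improves the exponent of the projection method. This includes the Korpelevich and Popov methods with any deterministic stepsize rule.

**Corollary 5.3.** In Theorem 5.2, let $p=2$ and $\kappa=L_0/\mu$.

(a) Up to factors polynomial in $C$, $\kappa$ and $\log(eR/\varepsilon)$, we have $\mathcal N_{\rm det}=C^{\kappa/2}$ and $\mathcal N_{\rm rand}=C^{\kappa/3}$.

(b) Let $\kappa\to\infty$ with $R/\varepsilon$ fixed. Each complexity is polynomial in $\kappa$ if and only if $\log C=O(\kappa^{-1}\log\kappa)$.

Both parts follow by substituting $\ell=\log$.

## 6 Lower Bounds for α-Symmetric Operators

By Lemma 5.1(a), the hard operator is small only near its zero. It can therefore be multiplied by a rapidly growing speed while remaining $\alpha$-symmetric.

**Theorem 6.1.** For every $p\ge2$ and $C>1$ there is $c=c(p,C)>0$ such that, whenever (5) holds,
$$\log\mathcal N_{\rm rand}\ge cK_c-1/c.$$
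The bound holds even for operators with a unique zero that also satisfy the error bound $\|F(u)\|\ge cL_0d(u)$.

**Corollary 6.2.** Let $C>1$ and let (5) hold. There is $c=c(\alpha,p,C)>0$ for which the following statements hold.

(a) If $\alpha<1$, put
$$K^*=\max_{r\in\{\varepsilon,R\}}\frac{L_0+(L_1r^\alpha)^{1/(1-\alpha)}}{\mu r^{p-2}}.$$
Then
$$cK^*-1/c\le\log\mathcal N_{\rm rand}\le\log\mathcal N_{\rm det}\le\big(K^*+\log\log(eR/\varepsilon)\big)/c.$$

(b) If $\alpha=1$, $p=2$ and $\kappa=L_0/\mu$, then
$$c\kappa e^{cL_1R}-1/c\le\log\mathcal N_{\rm rand}\le\log\mathcal N_{\rm det}\le\big(\kappa e^{2CL_1R}+\log\log(eR/\varepsilon)\big)/c.$$

For $C=1$, Theorem 4.1 is at most singly exponential in $L_1R$. Hence the second exponential in (b) is caused by overshoot. The proofs are in Appendix D.

## 7 Concluding Remarks

Measured by overshoot, quasi-sharpness lies at the edge of tractability for high-dimensional unconstrained VIs. A convergence proof in continuous time, even with an exponential rate and one percent overshoot, does not by itself imply an efficient method.

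Three questions remain open here: (i) the exponents under higher-order smoothness, since our hard operators are not differentiable; (ii) the exponents for gradient and saddle-point operators; and (iii) the exact constants in Corollary 6.2.

## References

- S. Arefizadeh, K. Garg, A. Nedić. On fixed-time stability of continuous dynamics for non-monotone variational inequalities. arXiv:2606.21573, 2026.
- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
- Y. Benyamini, Y. Sternfeld. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. AMS*, 1983.
- M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Z. Chen, Y. Zhou, Y. Liang, Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. *ICML*, 2023.
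- S. Choudhury, N. Loizou. Extragradient method for $(L_0,L_1)$-Lipschitz root-finding problems. arXiv:2510.22421, 2025.
- O. Elkabetz, N. Cohen. Continuous vs. discrete optimization of deep neural networks. arXiv:2107.06608, 2021.
- E. Greenberg, N. Loizou. Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities. arXiv:2610.16886, 2026.
- S. Heinrich, B. Milla. The randomized complexity of initial value problems. *J. Complexity*, 2008.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.
- B. Kacewicz. Almost optimal solution of initial-value problems by randomized and quantum algorithms. *J. Complexity*, 2006.
- S. Kale, J. D. Lee, C. De Sa, A. Sekhari, K. Sridharan. From gradient flow on population loss to learning with stochastic gradient descent. arXiv:2210.06705, 2022.
- R. Kruse, Y. Wu. Error analysis of randomized Runge–Kutta methods for differential equations with time-irregular coefficients. *Comput. Methods Appl. Math.*, 2017.
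- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
- M. Rudomanov, I. Fomin, A. Gasnikov, F. Stonyakin. Descending Everest, Part III. arXiv:2611.20296, 2026.
- G. Stengle. Numerical methods for systems with measurable coefficients. *Appl. Math. Lett.*, 1990.
- D. Vankov, A. Nedić, L. Sankar. Adaptive methods for variational inequalities under relaxed smoothness assumption. arXiv:2402.05691, 2024.

## Appendix A. Technical Lemmas

**Lemma A.1.** The maps $\varphi_t$ are increasing and form a semigroup. For $\lambda,\lambda'\ge1$,
$$\varphi_t(\lambda r)\le\lambda\varphi_t(r),\qquad \ell(\lambda\lambda')=\lambda^{p-2}\ell(\lambda')+\ell(\lambda),\qquad \log\lambda\le\ell(\lambda).$$
Moreover, for $r>0$, we have $\varphi_t(r)\ge r/\lambda$ if and only if $\mu tr^{p-2}\le\ell(\lambda)$, and equality holds in both together.

*Proof.* For $p>2$, use $\varphi_t(r)=r(1+(p-2)\mu tr^{p-2})^{-1/(p-2)}$ and $\ell(\lambda)=(\lambda^{p-2}-1)/(p-2)$. The case $p=2$ is immediate. ∎

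**Lemma A.2.** Under Assumptions 2.1 and 2.2, $\|F\|\le\psi(r)\le r\Lambda(r)$ on $\{d\le r\}$, and $F$ is $\Lambda(r)$-Lipschitz on each segment in this set. If $\alpha<1$, then $\Lambda(r)=\Theta_\alpha\big(L_0+(L_1r^\alpha)^{1/(1-\alpha)}\big)$.

*Proof.* The operator is locally Lipschitz. Along a unit-speed segment from a nearest zero, $h=\|F\|$ satisfies $h'\le L_0+L_1h^\alpha$ almost everywhere. Hence $h\le\psi$. Convexity of $\psi$ gives $\psi(r)\le r\Lambda(r)$, and Assumption 2.1 gives the Lipschitz bound.

For $\alpha<1$, the upper estimate follows from $\Lambda\le L_0+L_1(r\Lambda)^\alpha$. The lower estimate follows from $\Lambda\ge L_0$ and $\psi(r)^{1-\alpha}\ge(1-\alpha)L_1r$. ∎

**Proof of Proposition 2.4.** Apply quasi-sharpness with a nearest solution. The upper right derivative of $d(u(t))$ is then at most $-\mu d(u(t))^{p-1}$, which gives the estimate with $C=1$. For the converse, differentiate $\|u(t)-u^*\|^2\le\varphi_t(\|u(0)-u^*\|)^2$ at $t=0$. ∎

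## Appendix B. Projection and Korpelevich Method Analysis

**Proof of Theorem 4.1.** Consider a stage that starts with $d(u_0)\le r$. We show that $d(u_n)\le(1-s)r$.

Put $\Lambda=\Lambda(2Cr)$, so that $\Lambda\tau\le E$. Since $E\ge K\log(1+4s)\ge0.4$, the choice (3) gives $\gamma\Lambda\le E/n\le1/16$.

Let $k^*$ be the first index with $d(u_k)>\frac32Cr$, or $n$ if there is none. Write $t_k=k\gamma$ and $t^*=t_{k^*}$. Define
$$y(t)=u_k-(t-t_k)F(u_k)\qquad\text{for } t_k\le t<t_{k+1}.$$
For $k<k^*$, Lemma A.2 shows that this segment and $u_{k+1}$ lie within $2Cr\gamma\Lambda\le Cr/8$ of $u_k$. Thus, for $t\le t^*$, the ball of radius $r/4$ around $y(t)$ lies in $\{d\le2Cr\}$.

*The defect.* Let $M(t)=y(t)-y(0)+\int_0^tF(y)$. For $t_k\le t<t_{k+1}$,
$$M(t)=\sum_{j<k}D_j+\int_{t_k}^t\big(F(y)-F(u_k)\big),\qquad D_j=\int_{t_j}^{t_{j+1}}F(y)-\gamma F(h_j).$$
For $t\le t^*$, each $D_j$ in this sum and the last integral have norm at most $\beta=2Cr(E/n)^2$. Put $\zeta=\sup_{t\le t^*}\|M(t)\|$.

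For the projection method, $\zeta\le n\beta$.

For the randomized method, $h_j=y(t_j+\xi_j\gamma)$, so the vectors $D_j\mathbf 1_{\{j<k^*\}}$ are martingale differences. By Doob's inequality, all their partial sums have norm at most $2\sqrt{n_0n}\,\beta$ with probability at least $1-1/(4n_0)$. On this event, $\zeta\le3\sqrt{n_0n}\,\beta$.

In both cases, (3) gives
$$\zeta e^{E/2}\le sr\le r/8.$$

*Comparison from the middle.* The curve $\hat y=y-M$ is absolutely continuous, with derivative $-F(y)$. Let $u(\cdot)$ be the trajectory with $u(t^*/2)=\hat y(t^*/2)$, and put $\rho=\|u-\hat y\|+\zeta$. While $\rho\le r/4$, we have $|\dot\rho|\le\Lambda\|u-y\|\le\Lambda\rho$. Gronwall's inequality in both time directions shows that $u$ exists on $[0,t^*]$ and that
$$\|u(t)-y(t)\|\le\rho(t)\le\zeta e^{\Lambda\tau/2}\le sr.$$

In particular, $d(u(0))\le(1+s)r\le2R$. Assumption 2.3 and Lemma A.1 now give
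$$d(u_{k^*})\le(1+s)C\varphi_{t^*}(r)+sr.$$
The right side is at most $\frac54Cr$, so $k^*=n$. Since $\varphi_\tau(r)=r/((1+4s)C)$ and $s\le1/8$,
$$d(u_n)\le\Big(\frac{1+s}{1+4s}+s\Big)r\le(1-s)r.$$
Induction over the stages and a union bound prove (a) and (b).

The number of evaluations is at most $2n_0n$. Lemma A.1 gives $E\le K\ell(C)+O_p(1+\ell(C))$ and $\log C\le\ell(C)$, which proves (c). ∎

## Appendix C. Analysis of the Hard Operator

This appendix proves Lemma 5.1. Write $[t]=\min\{1,\max\{t,0\}\}$.

### C.1 A map with hidden fixed points

Let $n=N+1$, and let $v_1,\dots,v_n\in\mathbb R^m$ be unit vectors with
$$|\langle v_i,v_j\rangle|\le1/2000\qquad(i\ne j). \tag{6}$$
Let $\Pi$ be the projection onto the ball of radius $2$ about $0$. Put $\zeta_j=\langle v_j,\Pi z\rangle$ for $j\le n$, and $\zeta_j=0$ for $j>n$. Set $e_1=1$, $e_j=0$ for $j>n$, and
$$e_j=\max\big\{[12\zeta_{j+1}-1],\,[12\zeta_{j-1}-2]\big\}\qquad(2\le j\le n).$$
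Define
$$y_j=\max_{l\ge j}e_l,\qquad M_j=y_j-y_{j+1},\qquad Q(z)=\sum_{j\le n}M_jv_j.$$
The $M_j$ are nonnegative and sum to $1$, so $\|Q\|\le1$.

Let $Q_i$ be given by the same formulas with $\zeta_j$ replaced by $0$ for $j>i$. It depends only on $v_1,\dots,v_{i+1}$.

**Lemma C.1.** The map $Q$ is $80000$-Lipschitz. If $0\le i\le n-2$ and $\langle v_j,z\rangle\le\|z\|/24$ for all $j>i$, then $Q(z)=Q_i(z)$ and $\|z-Q(z)\|\ge1/13$.

*Proof.* Suppose that $q$ indices satisfy $\zeta_j>1/12$. Summing the corresponding vectors gives $q/12\le2\sqrt{q+q^2/2000}$, so $q\le810$. Since $M_j\ne0$ requires $e_j>0$, at most $1621$ of the $M_j$ are nonzero at any point. Each $M_j$ is $24$-Lipschitz, and $2\cdot1621\cdot24<80000$.

The hypothesis gives $\zeta_j\le1/12$ for $j>i$. Hence $Q(z)=Q_i(z)$ and $e_n=0$.

The residual bound is clear if $\|z\|\ge2$. Otherwise, (6) gives $\|z-Q(z)\|\ge|\zeta_j-M_j|-1/2000$ for every $j\le n$. It suffices to find $j$ with $|\zeta_j-M_j|\ge1/12$.

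Let $I<n$ be the last index with $e_I=1$. Then $\zeta_j<1/4$ for $j\ge I$, and $\zeta_j<1/6$ for $j\ge I+2$. If some $j\ge I+3$ has $\zeta_j>1/12$, take the last such $j$. Then $y_j=0$, so $M_j=0$, as required.

If there is no such index, then $y_{I+3}=0$. One of $M_I,M_{I+1},M_{I+2}$ is then at least $1/3$, while the corresponding $\zeta_j$ is below $1/4$. ∎

### C.2 The operator

Put $\theta=a\delta/6$ and $\eta=a\theta/13$. We take the absolute constant $A$ large enough for all the estimates below. In particular, $\theta\ge\eta\ge m^{-1/2}$. By Lemma C.1, the field
$$H(z)=a\big(z-\theta Q(z/\theta)\big)$$
is $1$-Lipschitz.

Let $v\in\mathbb R^m$ be a unit vector, let $b\in(0,1]$, and let $J$ be an integer with $bJ\ge m^4$. Put $\Delta=1/J$. Take vectors $Y_j\in\mathbb R^m$, for $-3J\le j<3J$, such that
$$\|Y_j\|\le m,\qquad \Big\|\sum_{j\le l}(Y_j-bv)\Big\|\le\frac{bJ}{m^3}\quad\text{for all } l. \tag{7}$$
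These data are chosen in C.5.

Define $f(s)=\operatorname{dist}(s,\Delta\mathbb Z)\,Y_{\lfloor s/\Delta\rfloor}$ for $|s|<3$, and $f(s)=0$ otherwise. With $z_i$ and $H_i$ denoting coordinates, let
$$P(z)=\theta\big(\eta-\|H(z)\|\big)_+v+m^{-3}\sum_{i=1}^mH_i(z)^2f(z_i).$$
The function $f$ is $m$-Lipschitz, $\|f\|\le m/2$, and $|H_i|\le1$ wherever $|z_i|\le3$. So the second term is $(2/m)$-Lipschitz and has norm at most $1/(2m)$. Consequently, $P$ is $2\theta$-Lipschitz and $\|P\|\le\theta$.

For $x\in\mathbb R^m$, write $x=x_\parallel v+x_\perp$ with $x_\perp\perp v$, and put
$$w(x)=x_\parallel-\theta\|x_\perp\|,\qquad X(x)=x-[2w(x)]\,v,\qquad \chi(x)=[2-4w(x)].$$
The hard operator is
$$G(z,x)=\Big(a\big(z-\chi(x)\,\theta Q(z/\theta)\big),\ \ X(x)-\chi(x)P(z)\Big).$$

Let $u^*=(0,v)$, $d=\|u-u^*\|$ and $W=\{w\ge1/2\}$. The function $w$ is concave and $(1+\theta)$-Lipschitz, with $w(v)=1$. On $W$ we have $G=(az,x-v)$. Hence $W$ is forward invariant and contains $\{d\le1/3\}$.

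### C.3 Proof of parts (a) and (b)

Almost everywhere, the Jacobian of $X$ either is the identity or lies within $2\theta$ of the reflection $\mathrm{Id}-2vv^\top$. So $X$ is $(1+2\theta)$-Lipschitz. The diagonal blocks of the Jacobian of $G$ have norm at most $1+7\theta$, and the other two blocks have norm at most $2\theta$. Thus $G$ is $(1+\delta)$-Lipschitz.

The first claim in (b) is immediate. For the second, put $y=|1-x_\parallel|$. Then
$$\langle X(x),x-v\rangle=\|x_\perp\|^2+\big([2w]-x_\parallel\big)(1-x_\parallel).$$
The last product is at least $y^2$ if $x_\parallel\ge1$, and it equals $y(y-1)$ if $x_\parallel\le0$. In between, it is at least $-\theta\|x_\perp\|$, because $[2w]\ge w$. Therefore
$$\langle G(u),u-u^*\rangle\ge a\big(\|z\|^2+\|x_\perp\|^2+y(y-1)_+\big)-3\theta d\ge a\,d(d-1)-3\theta d.$$
Since $3\theta=a\delta/2$, this proves (b).

Part (b) gives $\|G\|\ge ad/4$ on $W$ and on $\{d\ge2\}$. It remains to bound $\|G\|$ from below when $w<1/2$. There, $w(X(x)-hv)=-|w|-h$ for $h\ge0$, so
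$$\|X(x)-hv\|\ge\frac{|w|+h}{1+\theta}.$$

- If $w\ge1/4$, this gives $\|G\|\ge1/8$.
- If $w<1/4$ and $\|H(z)\|\ge\eta/2$, then $\|G\|\ge\eta/2$.
- Otherwise, $P(z)$ is within $\theta\eta/8$ of $hv$ for some $h\ge\theta\eta/2$, and so $\|G\|\ge\theta\eta/4$.

Hence $\|G\|\ge\theta\eta\, d/8$ everywhere. This proves (a) and shows that the zero is unique.

### C.4 Proof of part (c)

We show that (6) and (7) imply (c), with entrance time at most
$$2\log(J/b)+9\log m. \tag{8}$$
Let $u(0)\notin W$ and $d(u(0))\le4/3$. Since $\|Q\|\le1$ and $\|P\|\le\theta$,
$$\|z(t)\|\le\max\{\|z(0)\|,\theta\},\qquad \|x_\perp(t)\|\le\max\{\|x_\perp(0)\|,\theta\}. \tag{9}$$

We use the following fact. If an absolutely continuous curve satisfies $\dot x=-X(x)+\sigma v+e$ and $w(x)\le1/2$, then almost everywhere
$$\dot w\ge-w+[2w]+\sigma-(1+\theta)\|e\|=|w|+\sigma-(1+\theta)\|e\|. \tag{10}$$
This follows by differentiating $x_\parallel$ and $\|x_\perp\|$ separately.

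When $1/4\le w\le1/2$, inequality (10) with $\sigma=0$ and $e=\chi P$ gives $\dot w\ge1/8$. This range is therefore crossed once, in time at most $2$.

While $w\le1/4$, we have $\dot z=-H(z)$ and $\|H(z)\|\le1$. We remove the oscillation of $f$ by a change of variables. For $|s|\le3$, let
$$\Phi(s)=\int_{-3}^s\Big(f-\frac{b\Delta}4v\Big).$$
A complete cell contributes $\frac{\Delta^2}4(Y_j-bv)$, and a partial cell contributes at most $m\Delta^2/2$ in norm. By (7) and $bJ\ge m^4$, we get $\|\Phi\|\le b\Delta m^{-3}$. Define
$$\tilde x=x+m^{-3}\sum_iH_i(z)\Phi(z_i),\qquad\text{so that}\qquad\|\tilde x-x\|\le b\Delta m^{-11/2}.$$
Since $\dot z_i=-H_i(z)$, the terms containing $f$ cancel on differentiation, and
$$\dot{\tilde x}=-X(\tilde x)+\sigma v+e,$$
where
$$\sigma=\theta(\eta-\|H\|)_++\frac{b\Delta}{4m^3}\|H\|^2,\qquad e=X(\tilde x)-X(x)+m^{-3}\sum_i\Phi(z_i)\frac{d}{dt}H_i(z).$$
We have $\|e\|\le3b\Delta m^{-11/2}$, because $\|\frac d{dt}H(z)\|\le1$. Considering separately the cases $\|H\|\le\eta/2$ and $\|H\|>\eta/2$ gives $\sigma\ge b\Delta/(16m^4)$.

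By (10), the function $\tilde w=w(\tilde x)$ satisfies
$$\dot{\tilde w}\ge|\tilde w|+\frac{b\Delta}{32m^4}.$$
It stays in $[-1,1/2]$ during this phase. The phase therefore lasts at most $2\log(1+32m^4J/b)$, which proves (8).

Finally, $\tilde w$ increases in the first phase and $w$ increases in the second. Hence $w(t)\ge w(0)-\theta$ until the trajectory enters $W$. Together with (9), this gives
$$0<1-x_\parallel(t)\le1-x_\parallel(0)+3\theta.$$
So $d(u(t))\le d(u(0))+4\theta\le(1+\delta)d(u(0))$, where we used $d(u(0))>1/3$.

### C.5 Choice of the data and proof of part (d)

We use the standard technique of hiding random directions (see Carmon et al., 2020). Draw $v,v_1,\dots,v_n$ independently and uniformly from the sphere. For a fixed unit vector $y$,
$$\Pr(\langle v,y\rangle>t)\le e^{-mt^2/2}. \tag{11}$$
In particular, (6) fails with probability at most $0.01$.

Run the method against an *ideal oracle*. It answers the $q$-th query $(z,x)$ with
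$$\Big(\bar H(z),\ \ x-m^{-3}\sum_i\bar H_i(z)^2f(z_i)\Big),\qquad \bar H(z)=a\big(z-\theta Q_{q-1}(z/\theta)\big).$$
Call this run *harmless* if:

1. for every $q\le N$, the $q$-th query satisfies $\langle v_j,z\rangle\le\|z\|/24$ for all $j\ge q$;
2. all queries and the output satisfy $w(x)\le0$.

Suppose that (6) holds and the run is harmless. By Lemma C.1, each query has $\bar H(z)=H(z)$ and $\|H(z)\|\ge\eta$. Thus the ideal answers are values of $G$, and the run coincides with the run on $G$. Moreover, $w\le0$ implies $d\ge1/(1+\theta)>1/(1+\delta)$.

In both cases below, the ideal run uses an $f$ that is independent of $v_1,\dots,v_n$. Its $q$-th query is then independent of $v_q,\dots,v_n$. By (11), condition 1 fails with probability at most $0.01$.

If $f$ is also independent of $v$, then so is the whole run. Since $w(x)>0$ implies $\langle v,x\rangle>\theta\|x\|/2$, condition 2 then fails with probability at most $0.01$.

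**Case (I): deterministic methods.** Run the ideal oracle with $f=0$. Fix vectors for which (6) holds and the run is harmless. Take $b=1$ and $J=Nm^4$. Put $Y_j=0$ if the $j$-th cell contains a $z$-coordinate of some query, and $Y_j=v$ otherwise.

This choice changes no answer. At most $Nm$ of the $Y_j$ vanish, so (7) holds. The time (8) equals $2\log N+17\log m\le T$.

**Case (II): randomized methods.** Take $b=1/(10\sqrt{Nm})$ and $J=Nm^9$. Let $Y_j=bv+Z_j$, where the $Z_j$ are independent standard Gaussian vectors.

By Gaussian concentration, the first condition in (7) fails with probability at most $6Je^{-m}\le0.01$. By Doob's inequality, the second fails with probability at most
$$\frac{6Jm}{(bJ/m^3)^2}=\frac{600}m\le0.01.$$

Condition on $v,v_1,\dots,v_n$ and on the random seed of the method. The ideal run reads at most $Nm$ of the $Y_j$, adaptively, and has no other access to $v$. Compare it with the run in which $Y_j=Z_j$. By the chain rule, the relative entropy between the two laws of the vectors read is at most $Nmb^2/2=1/200$. By Pinsker's inequality, their total variation distance is at most $0.05$.

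The comparison run is independent of $v$. Hence the original ideal run is harmless with probability at least $1-0.01-0.01-0.05=0.93$.

Conditions (6) and (7) hold together with probability at least $0.97$. By averaging, there is an instance satisfying them on which the run is harmless with probability at least $1-0.07/0.97>0.9$. Since $J/b\le N^{3/2}m^{10}$, the time (8) is at most $3\log N+29\log m\le T$. This completes the proof of Lemma 5.1. ∎

## Appendix D. Lower Bound Analysis

**Lemma D.1.** Let $G$ be as in Lemma 5.1, let $0<r\le R$, and let $C\ge1+\delta$. Put $F(u)=S(u)\,rG(u/r)$, and let $d$ denote the distance to its zero $ru^*$. Suppose that $F$ is locally Lipschitz, that $S\ge S_0>0$ is continuous, and that $S=S_1$ on $\{d\ge r/3\}$. Then Assumption 2.3 holds, provided that
$$aS_0\ge4\mu(2R)^{p-2},\qquad a\delta S_1\ge4\mu(2r)^{p-2},\qquad \mu\big((1+\delta)r\big)^{p-2}\,T\le S_1\,\ell\Big(\frac C{1+\delta}\Big). \tag{12}$$
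For $p=2$, it holds from every starting point.

*Proof.* The trajectories of $F$ are rescaled and reparametrized trajectories of $G$. By Lemma 5.1(b) and the first two conditions in (12), the quasi-sharpness inequality holds at all points with $d\le2R$ that lie in $rW$ or satisfy $d\ge(1+\delta)r$. For $p=2$, the restriction $d\le2R$ is unnecessary.

Write $d_t=d(u(t))$. Let $t_1$ be the first time at which $d_t\le(1+\delta)r$ or $u(t)\in rW$. Let $t_2$ be the entrance time into $rW$. For $t\le t_1$, we have $d_t\le\varphi_t(d_0)$.

Suppose that $t_2>t_1$. Lemma 5.1(c) gives $t_2-t_1\le T/S_1$. By the third condition in (12) and Lemma A.1, for $t\in[t_1,t_2]$,
$$d_t\le(1+\delta)d_{t_1}\le C\varphi_{t-t_1}(d_{t_1})\le C\varphi_t(d_0).$$
Also $d_{t_2}\le(1+\delta)^2r\le2R$.

In either case, the trajectory stays in $rW$ after $t_2$, and so
$$d_t\le\varphi_{t-t_2}\big(C\varphi_{t_2}(d_0)\big)\le C\varphi_t(d_0).\qquad∎$$

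Any method for $F$ defines a method for $G$: divide its queries and output by $r$, and multiply the answers by $S_1r$. The two runs correspond as long as all queries to $G$ have $d\ge1/3$. By Lemma 5.1(d), for a suitable $G$ the output for $F$ satisfies
$$d(\hat u)>r/(1+\delta)\quad\text{with probability at least }0.9. \tag{13}$$

**Proof of Theorem 5.2.** The upper bounds are Theorem 4.1. For the lower bounds, take
$$\delta=\frac{6\cdot3^{p-2}}{aK},\qquad r=(1+\delta)\varepsilon,\qquad S\equiv\frac{L_0}{1+\delta}.$$
Condition (5) gives $\delta\le1/3$, $r\le R$ and the first two inequalities in (12). The operator $F$ is $L_0$-Lipschitz.

If $C<1+\delta$, then $K\ell(C)=O_p(1)$ and there is nothing to prove. Otherwise, the third inequality in (12) reads $T\le T^*$, where Lemma A.1 gives
$$T^*=K(1+\delta)^{3-2p}\,\ell\Big(\frac C{1+\delta}\Big)\ge K\ell(C)-O_p(1+\ell(C)).$$

Let $N\ge2$ be the largest integer for which $T\le T^*$. If there is none, then $T^*=O(\log K)$ and the claim is again trivial. By Lemma D.1 and (13), $N$ evaluations do not suffice.

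We have $m=O(K^2\log N)$ and $\log N\le K\ell(C)$. This gives the stated dimension, and also $\log m=O(\log K+\ell(C))$. The maximality of $N$ now yields
$$\omega\log N\ge K\ell(C)-O_p(\log K+\ell(C)).\qquad∎$$

**Proof of Theorem 6.1.** Take $\delta=\min\{1/3,\sqrt C-1\}$, $c_1=c_0\delta^2$ and $c_2=c_1/12$. Since $\Lambda$ is nondecreasing and (5) holds, we can choose $r\in[2\varepsilon,R]$ with
$$\frac{\Lambda(c_2r)}{\mu r^{p-2}}\ge2^{2-p}K_{c_2}.$$
The operator $\tilde G=rG(\cdot/r)$ is $2$-Lipschitz and satisfies $c_1d\le\|\tilde G\|\le2d$. Define
$$\nu(t)=\frac{\psi(c_1t/2)}{c_1t},\qquad \nu(0)=\frac{L_0}2,\qquad S=\nu\big(\min\{d,r/3\}\big),\qquad F=S\tilde G.$$
The function $\nu$ is nondecreasing because $\psi$ is convex. Hence $\|F\|\ge c_1L_0d/2$. We also have
$$\|F\|\ge\psi\big(c_1\min\{d,r/3\}/2\big).$$

Where $0<d<r/3$, the local Lipschitz constant of $F$ is at most
$$2\nu(d)+2d\,\nu'(d)=\psi'(c_1d/2)\le L_0+L_1\|F\|^\alpha.$$
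Where $d>r/3$, it is at most
$$2\nu(r/3)\le\psi'(c_1r/6)\le L_0+L_1\|F\|^\alpha.$$
A segment meets the remaining set in finitely many points. Integrating along segments therefore proves Assumption 2.1.

In Lemma D.1 we may take $S_0=L_0/2$. Convexity of $\psi$ gives $S_1=\nu(r/3)\ge\Lambda(c_2r)/4$.

The first inequality in (12) follows from (5). The second holds once $K_{c_2}$ exceeds a constant depending on $p$ and $C$. The third holds whenever $T\le c_3K_{c_2}$, for some $c_3=c_3(p,C)>0$.

Since $T=O_C(\log N)$ and $r/(1+\delta)>\varepsilon$, relation (13) gives $\log\mathcal N_{\rm rand}\ge c_4K_{c_2}$ for all sufficiently large $K_{c_2}$, with $c_4=c_4(p,C)>0$. The quantity $K_c$ is nondecreasing in $c$, so the theorem follows for a small enough $c$. ∎

**Proof of Corollary 6.2.** Combine Theorems 4.1 and 6.1. For (a), Lemma A.2 shows that $K_c=\Theta(K^*)$ for each fixed $c>0$. Indeed, the expression defining $K^*$ is a sum of two monotone functions of $r$, so its maximum over $[\varepsilon,R]$ is at most twice its maximum over the endpoints. For (b), use $K_c=\kappa e^{cL_1R}$. ∎
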